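# On the Long-Time Limits of the t-SNE Gradient Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haridas and Murray (2026) construct infinitely many critical points of the t-SNE energy, conditionally on two conjectures about its gradient flow. One says that a flow started from a map can only converge to a map. We disprove this for the standard Euclidean energy in every embedding dimension $m\ge3$. In our example the flow starts from a bounded measurable map and converges weakly to a plan which spreads each data point in an interval uniformly over a circle. For $m=3$ the limit is a local minimizer, and such initial maps are dense in an open subset of $L^\infty$. The other conjecture says that a finite first moment stays bounded. For bounded affinities we prove this when $m\le4$, and for every $m\ge5$ we give a flow whose first moment grows like $t^{1/4}$.

## 1 Introduction

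A dimension reduction method is expected to assign one location to each data point. For t-SNE (van der Maaten and Hinton, 2008) these locations are found by gradient descent on a non-convex energy. When the data form a continuum, the descent can fail to produce an embedding in two ways: mass may escape to infinity, or the embedding may oscillate ever more finely, so that its limit is multi-valued.

Haridas and Murray (2026) conjecture that neither happens, and their main result, Theorem 16, assumes both statements. Their Conjecture 9 asserts that a finite first moment remains bounded for all times. Their Conjecture 15 asserts that if the initial plan is symmetry invariant and induced by a measurable map, then its weak limit is also induced by a map. They point out the case of trivial symmetry groups, which corresponds to unconstrained optimization.

We ask how far these two hypotheses can be turned into theorems. The work is organized as follows.

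1. Section 2 recalls the energy and its gradient flow.
2. In Section 3 we construct data on the line for which the energy in $\mathbb R^3$ has a local minimizer with circular fibres (Proposition 5).
3. In Section 4 we obtain the main result (Theorem 8): flows started from maps can converge to this plan. Thus Conjecture 15 is false for every $m\ge3$.
4. In Section 5 we prove Conjecture 9 for $m\le4$ and bounded affinities (Theorem 11), and disprove it for $m\ge5$ (Theorem 12).

The example in Theorem 8 has trivial symmetry groups, its data measure has two atoms, and its bandwidth is prescribed rather than calibrated by a perplexity. The conjecture allows all of this. We leave Conjecture 15 open in the plane. Our examples refute the hypotheses of Theorem 16 of Haridas and Murray, not its conclusion.

### 1.1 Related Literature

The energy on plans was derived as a large data limit by Auffinger and Fletcher (2023). Murray and Pickarski (2024) prove, for a class of multidimensional scaling energies, that global minimizers over plans are maps. They also give numerical evidence that particle descent can find non-deterministic local minimizers. Calder et al. (2026) show that microstructure prevents the existence of minimizers for a zero-bandwidth limit of t-SNE. Our example concerns a single trajectory at fixed bandwidth.

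Jeong and Wu (2024) give conditions under which the finite-particle flow is bounded in the plane. Weinkove (2024) proves the sharp diameter bound $t^{1/4}$ for that flow, and we borrow his second moment identity. His divergent examples omit self-interactions, and so do not apply to the energy considered here. Balagué, Carrillo and Yao (2012) prove confinement for aggregation equations whose potentials satisfy $rW'(r)\to\infty$, which the logarithmic attraction of t-SNE just fails.

Three further ideas come from elsewhere. Entropy is a known Lyapunov function for positive definite interactions; see Lin and Rigollet (2026). The multiplier estimate in Lemma 3 is standard for the Drury–Arveson kernel (Agler and McCarthy, 2002). The successive approximations in Theorem 8 are in the spirit of Anosov and Katok (1970).

## 2 Energetic model

### 2.1 Energy and gradient flow

Let $\mu$ be a probability measure on $\mathbb R^d$ and $\sigma$ a bandwidth function. Put
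$$\gamma(x,x')=\frac{e^{-|x-x'|^2/2\sigma(x)^2}}{\int e^{-|x-x''|^2/2\sigma(x)^2}\mu(dx'')},\qquad \Xi(x,x')=\frac{\gamma(x,x')+\gamma(x',x)}2 .$$
A *plan* is a probability measure $\pi$ on $\mathbb R^d\times\mathbb R^m$ with first marginal $\mu$. It is *induced by a map* $T$ if $\pi=\delta_{T(x)}(dy)\mu(dx)$.

The symbols $\mathbb E$ and $\mathbb P$ refer to independent samples $(x,y)$ and $(x',y')$ from $\pi$, while $\mathbb E'$ integrates only the primed variables. Thus $\mathbb E\,\Xi=1$ and $\mathbb E'\Xi\ge1/2$. Write
$$r=|y-y'|,\qquad w=w(y,y')=\frac1{1+r^2},\qquad I=\mathbb Ew,\qquad q=\frac wI .$$
The energy and its potential are
$$\mathcal C(\pi)=-\mathbb E[\Xi\log w]+\log I,\qquad V(x,y)=2\,\mathbb E'[-\Xi\log w+q].$$
The gradient flow keeps $x$ fixed and moves $y$ with velocity
$$\dot y=-\nabla_yV=-4\,\mathbb E'[(\Xi-q)\,w\,(y-y')].\tag{2.1}$$
We set $\mathcal D=\mathbb E|\dot y|^2$, and call $\pi$ *critical* if $\mathcal D=0$.

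### 2.2 Assumptions

(I) The bandwidth $\sigma$ is continuous and bounded away from zero.

(II) $\Xi\le K$ on $\operatorname{supp}\mu\times\operatorname{supp}\mu$.

(III) The initial plan satisfies $\mathbb E|y|<\infty$.

Haridas and Murray use the bound (II) throughout their proofs. It follows from (I) when $\mu$ has compact support.

Under these assumptions (2.1) has a unique global solution $\pi_t$ (their Proposition 7), and $\frac d{dt}\mathcal C=-\mathcal D$. Jensen's inequality gives $\mathcal C\ge-\log\mathbb E[\Xi q]\ge-\log K$, so $\int_0^\infty\mathcal D\,dt<\infty$. The flow commutes with rigid motions. It also preserves linear subspaces, so a counterexample in one dimension is a counterexample in all higher ones.

Symmetrizing (2.1) gives, for a bounded vector field $\Psi$,
$$\mathbb E[\Psi(y)\cdot\dot y]=-2\,\mathbb E\big[(\Xi-q)\,w\,(\Psi(y)-\Psi(y'))\cdot(y-y')\big].\tag{2.2}$$
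In particular $\mathbb Ey$ is conserved, and for compactly supported plans the matrix $\mathbb E[y\otimes\dot y]$ is symmetric.

## 3 A local minimizer with circular fibres

In this section and the next, $m=3$. Two heavy atoms will determine an axis, and each remaining data point will be confined near a circle about that axis. We arrange that the energy prefers every one of these circles to be filled uniformly.

### 3.1 The data

Fix a sufficiently small absolute constant $\kappa>0$, and set $\ell_0=(\kappa^{-1}-1)^{1/2}$ and $I_0=(1+\kappa)/2$. Define
$$v(y)=w(y,0),\qquad v_2(y)=w(y,\ell_0e_3).$$
At the origin, $v+v_2$ equals $1+\kappa$ and has non-zero gradient. We can therefore fix $y_\circ$ off the $e_3$-axis, with $|y_\circ|<\kappa/2$, such that
$$\delta:=v(y_\circ)+v_2(y_\circ)-1-\kappa\in(0,\kappa^2).$$
Put $a_1=(\kappa-\delta)/2$, $a_2=(\kappa+\delta)/2$ and $a_\circ=a_2+1-v(y_\circ)$. Then $|a_\circ-\kappa/2|<\kappa^2$ and
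$$v(y_\circ)=1+a_2-a_\circ,\qquad v_2(y_\circ)=a_2+a_\circ.\tag{3.1}$$

The small parameter $\varepsilon>0$ is chosen last. The constants $c,C$ and those in $O(\cdot)$ do not depend on $\varepsilon$, whereas $C_\varepsilon$ may.

Let $\mu_B$ be the uniform probability measure on $B=\{\varepsilon a:a_\circ\le a\le a_\circ+\varepsilon\}\subset\mathbb R$, and set
$$\mu=\tfrac{1-\varepsilon}2(\delta_0+\delta_1)+\varepsilon\mu_B .$$
Give the points $0$, $1$ and $\varepsilon a\in B$ the *labels* $a_1$, $a_2$ and $a$. Choose a smooth $\sigma$ satisfying (I) such that, at the point with label $a$,
$$e^{-1/2\sigma^2}=k(a):=\frac a{I_0-a}.$$

Up to $O(\varepsilon)$, the denominator of $\gamma$ at label $a$ is $(1+k(a))/2$. So $I_0\gamma$ equals $2(I_0-a)$ for a target on the same side of $1/2$, and $2a$ for a target on the other side. Hence, up to errors $O(\varepsilon)$,
$$\begin{aligned}I_0\Xi(0,1)&=\kappa,& I_0\Xi(\varepsilon a,0)&=1+a_2-a,\\ I_0\Xi(\varepsilon a,1)&=a_2+a,& I_0\Xi(\varepsilon a,\varepsilon a')&=1+\kappa-a-a'.\end{aligned}\tag{3.2}$$
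The Gaussian weights are $\exp((x-x')^2\log k(a))$. They are holomorphic in the labels on the disc $|a-\kappa/2|\le\kappa/4$, and (3.2) holds uniformly there.

### 3.2 An invariant family of plans

We consider plans
$$\pi=\tfrac{1-\varepsilon}2\big(\delta_{(0,P_1)}+\delta_{(1,P_2)}\big)+\varepsilon\nu,\qquad \ell=|P_2-P_1|,\qquad e=\frac{P_2-P_1}{\ell},$$
where $\nu$ has first marginal $\mu_B$. When discussing a single plan we move it rigidly so that $P_1=0$ and $e=e_3$. We then use cylindrical coordinates $(\varrho,\theta,z)$ and write $u=(\varrho,z)$. A bar denotes averaging over rotations about the axis.

Let $\Gamma$ be the circle through $y_\circ$ about the axis, and call its closed $\varepsilon^{1/3}$-neighborhood the *tube*. Let $\mathcal U$ be the set of plans as above for which $|\ell-\ell_0|\le\varepsilon^{2/3}$ and $y$ lies in the tube $\nu$-almost surely. This set is weakly closed, and weakly compact modulo translations.

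By (3.2), up to errors $O(|\ell-\ell_0|+\varepsilon)$ we have $I=I_0$ and, in $C^3$ near $\Gamma$,
$$I_0V(\varepsilon a,\cdot)=U_a:=v-(1+a_2-a)\log v+v_2-(a_2+a)\log v_2.\tag{3.3}$$
The pair $(v,v_2)$ is a coordinate system on the half-plane $\varrho>0$. So by (3.1), $U_{a_\circ}$ is minimized on $\Gamma$, with positive definite Hessian in $u$. The distance between the atoms obeys
$$\dot\ell=-F(\ell)+O(\varepsilon),\qquad F(\ell)=\frac{8\ell}{1+\ell^2}\Big(\frac1{2+\ell_0^2}-\frac1{2+\ell^2}\Big),\tag{3.4}$$
where $F(\ell_0)=0$ and $F'(\ell_0)>0$.

**Lemma 1.** *The flow preserves $\mathcal U$, and for $x\in B$ it keeps every point of the tube inside the moving tube. There is an axisymmetric critical point $\pi^*\in\mathcal U$ with $\ell^*=\ell_0+O(\varepsilon)$, whose fibre over $x\in B$ is uniform on a circle $u=u^*(x)$.*

*Proof.* Suppose that the bounds defining $\mathcal U$ hold up to a factor two. The atoms then have speed $O(\varepsilon^{2/3})$. By (3.3) and (3.4), the distance $d$ from a moving point to the moving circle $\Gamma$ satisfies
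$$\dot d\le-cd+C\varepsilon^{2/3},\qquad\text{while}\qquad \tfrac d{dt}|\ell-\ell_0|\le-c|\ell-\ell_0|+C\varepsilon .$$
A continuity argument gives the invariance.

Let $\pi^*$ minimize $\mathcal C$ among axisymmetric plans in $\mathcal U$. The flow preserves this class, so $\pi^*$ is critical, and (3.4) gives the estimate on $\ell^*$. Its potential $V^*(x,\cdot)$ depends only on $u$ and is uniformly convex on the cross-section of the tube. It therefore has only one critical point $u^*(x)$ there. ∎

On $\mathcal U$ the velocity is Lipschitz in $(x,y)$, and in $\pi$ for the 1-Wasserstein distance. By Grönwall's inequality, $\pi_t$ depends weakly continuously on $\pi_0\in\mathcal U$, locally uniformly in $t$.

### 3.3 Coercivity in the angular variable

Define
$$b=(b_0,b_1,b_2,b_3)=\frac{(|y|^2,\sqrt2\,y)}{1+|y|^2}.$$
Then $v=1-b_0$ and $b_1^2+b_2^2=2b_0(1-b_0)-b_3^2$. On the tube $|b|\le2\kappa$. Direct computation gives
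$$w=\frac{vv'}{1-b\cdot b'}=vv'\sum_{n\ge0}(b\cdot b')^n,\qquad \log w=\log(vv')+\sum_{n\ge1}\frac{(b\cdot b')^n}n.\tag{3.5}$$
We first show that on the support of $\nu^*$, the label is a holomorphic function of $b_3$ on a large disc.

**Lemma 2.** *There are holomorphic functions $\alpha,\beta$ on $\{|b_3|<2\}$ with*
$$|\alpha-\kappa/2|\le\kappa/100,\qquad|\beta|\le\kappa/100,\qquad\alpha=a_2+\beta+O(\varepsilon),$$
*such that $a=\alpha(b_3)$ and $b_0=\beta(b_3)$ on $\operatorname{supp}\nu^*$.*

*Proof.* We regard $V^*$ as a function of $(a,b_0,b_3)$ and extend it to the polydisc
$$|a-\kappa/2|\le\kappa/4,\qquad|b_0|\le\kappa/4,\qquad|b_3|\le3.$$
There
$$v_2=\frac{\kappa(1-b_0)}{1-(1-\kappa)b_0-\sqrt{2\kappa(1-\kappa)}\,b_3}$$
satisfies $\partial_{b_3}v_2\ne0$. It also satisfies $v_2=\kappa+O(\kappa^{3/2})$ and $\partial_{b_0}v_2=O(\kappa)$, with absolute constants.

The rotational average of $(b\cdot b')^n$ is a polynomial in $b_0$, $b_3$ and $b_1^2+b_2^2$, hence in $b_0$ and $b_3$. On the polydisc it can be evaluated at a complex vector $b$ of norm less than $5$, so it is bounded by $2^{-n}$. By (3.2) and (3.5), $I_0V^*-U_a$ is therefore holomorphic and $O(\varepsilon)$ on the polydisc.

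The equations $\partial_{b_0}V^*=\partial_{b_3}V^*=0$ now take the form
$$1-b_0=1+a_2-a+E_1,\qquad v_2=a_2+a+E_2,$$
where $E_1,E_2$ are holomorphic, and are $O(\varepsilon)$ in $C^1$ on a slightly smaller polydisc. Equivalently,
$$(a,b_0)=(v_2-a_2-E_2,\ v_2-2a_2-E_1-E_2).$$
For each $|b_3|<2$, the right side is a contraction of the bidisc $|a-\kappa/2|,|b_0|\le\kappa/100$ into itself. Its unique fixed point $(\alpha,\beta)$ is holomorphic in $b_3$ and satisfies $\alpha=a_2+\beta+E_1$. The points of $\operatorname{supp}\nu^*$ lie in this bidisc and solve the same equations. ∎

For a probability measure $\nu$ on $B\times\text{tube}$, define two functionals, both of which vanish on axisymmetric functions:
$$\Lambda_0f=\int(f-\bar f)\,d\nu,\qquad\Lambda_1f=\int\partial_\theta f\,d\nu .$$
With $\zeta=8(a-\kappa/2)/\kappa$, set
$$\|\Lambda\|^2=\sum_{j\ge0,\ n\ge1}\big|\Lambda(\zeta^jb^{\otimes n})\big|^2,\qquad\eta=\|\Lambda_0\|.$$
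Since $\zeta$ and $b$ are small on $B\times\text{tube}$, the Hilbert space valued map $(\zeta^jb^{\otimes n})_{j,n}$ has bounded derivatives there.

Rotations act unitarily on this Hilbert space. The functional $\Lambda_0$ removes frequency zero, whereas $\Lambda_1$ multiplies frequency $k$ by $ik$. Hence $\|\Lambda_1\|\ge\eta$. By the Stone–Weierstrass theorem, $\eta=0$ exactly when $\nu$ is axisymmetric.

The relevant quadratic form is, by (3.5),
$$\mathcal Q(\Lambda):=(\Lambda\otimes\Lambda)(w-I\Xi\log w)=\sum_{n\ge1}(\Lambda\otimes\Lambda)\Big[\Big(vv'-\frac{I\Xi}n\Big)(b\cdot b')^n\Big].\tag{3.6}$$
Here $I$ may be any number $I_0+O(\varepsilon^{2/3})$. The affinity $\Xi$ is bounded and holomorphic for $|\zeta|,|\zeta'|<2$, so its Taylor coefficients are absolutely summable. Thus the bilinear form associated with $\mathcal Q$ is bounded for $\|\cdot\|$.

**Lemma 3.** *Suppose that $\operatorname{supp}\nu\subseteq\operatorname{supp}\nu^*$, and let $\Lambda$ be $\Lambda_0$ or $\Lambda_1$. Then $\mathcal Q(\Lambda)\ge c\|\Lambda\|^2$. Moreover $|\Lambda p|\le C_p\|\Lambda\|$ for every polynomial $p(y)$.*

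*Proof.* For axisymmetric $f$, define a seminorm by
$$N(f)^2=\sum_{n\ge1}|\Lambda(fb^{\otimes n})|^2.$$
It depends only on the values of $f$ on $\operatorname{supp}\nu^*$. Since $b_3b^{\otimes n}$ consists of some of the entries of $b^{\otimes(n+1)}$, we have $N(b_3f)\le N(f)$. Cauchy's estimates then give
$$N(g(b_3)f)\le2\sup_{|b_3|<2}|g|\;N(f)\tag{3.7}$$
for holomorphic $g$.

By Lemma 2, it follows that $N(\zeta^j)\le(0.16)^jN(1)$, so that $\|\Lambda\|^2\le2N(1)^2$. It also follows that $N(v)\ge N(1)/2$ and $N(v^{-n})\le C_nN(1)$. A monomial of degree $n\ge1$ in $y$ is a multiple of an entry of $v^{-n}b^{\otimes n}$, which proves the second claim.

Put $\lambda=1+\delta$. By (3.2) and Lemma 2, on the support we have
$$I\Xi=v+v'-\lambda+E(b_3,b_3'),$$
where $E$ is holomorphic and $O(\varepsilon^{2/3})$ on the bidisc of radius $2$. Expanding $E$ in its Taylor series, we see that it contributes $O(\varepsilon^{2/3})N(1)^2$ to (3.6). For the remaining terms we use the identity
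$$vv'-\frac{v+v'-\lambda}n=\Big(1-\frac1{n\lambda}\Big)vv'+\frac{(v-\lambda)(v'-\lambda)}{n\lambda}.$$
The last summand contributes squares to (3.6). Therefore
$$\mathcal Q(\Lambda)\ge\frac\delta{1+\delta}N(v)^2-C\varepsilon^{2/3}N(1)^2\ge c\|\Lambda\|^2 .\qquad∎$$

We now transfer this estimate to all of $\mathcal U$. Let $\Delta^2=\int|u-u^*(x)|^2d\nu$.

**Lemma 4.** *For every $\pi\in\mathcal U$:*

1. *$V-\bar V$ and its first two $y$-derivatives are $O(\varepsilon\eta)$ on $B\times\text{tube}$;*
2. *$\Delta+|\ell-\ell^*|\le C\varepsilon\eta+C_\varepsilon\sqrt{\mathcal D}$;*
3. *$\mathcal Q(\Lambda_j)\ge c\eta^2-C_\varepsilon\mathcal D$ for $j=0,1$, and $|\Lambda_0p|\le C_p(\eta+\Delta)$ for polynomials $p(y)$.*

*Proof.* We have $V-\bar V=\frac{2\varepsilon}I\Lambda_0(w-I\Xi\log w)$, with $\Lambda_0$ acting on the primed variables. Expanding as in (3.6) and applying Cauchy–Schwarz proves part 1. Similarly,
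$$I(\pi)-I(\bar\pi)=\varepsilon^2(\Lambda_0\otimes\Lambda_0)w=O(\varepsilon^2\eta^2).\tag{3.8}$$

Couple $\bar\nu$ with $\nu^*$ by keeping $(x,\theta)$ fixed. Since $\eta$ is bounded, this and (3.8) give
$$|\nabla(\bar V-V^*)|\le C|\ell-\ell^*|+C\varepsilon(\Delta+\eta).$$
Uniform convexity gives $c|u-u^*(x)|\le|\nabla V^*|$. Taking norms in $L^2(\nu)$ and using part 1, we obtain
$$c\Delta\le\sqrt{\mathcal D/\varepsilon}+C|\ell-\ell^*|+C\varepsilon(\Delta+\eta).$$

The axial forces on the atoms depend only on $\ell$, on $I$, and on the law of $(x,u)$ under $\nu$. So the remainders in (3.4) for $\pi$ and for $\pi^*$ differ by at most $C\varepsilon(|\ell-\ell^*|+\Delta+\eta)$. Subtracting the two equations gives
$$c|\ell-\ell^*|\le C\sqrt{\mathcal D}+C\varepsilon(|\ell-\ell^*|+\Delta+\eta).$$
The last two inequalities imply part 2.

Finally, let $\tilde\nu$ be obtained from $\nu$ by replacing $u$ with $u^*(x)$. Its functionals satisfy $\|\Lambda_j-\tilde\Lambda_j\|\le C\Delta$ and $|\Lambda_0p-\tilde\Lambda_0p|\le C_p\Delta$. Lemma 3 applies to $\tilde\nu$ and gives the bound on $\Lambda_0p$. With Young's inequality it also gives $\mathcal Q(\Lambda_j)\ge c\|\Lambda_j\|^2-C\Delta^2$. We conclude using $\|\Lambda_j\|\ge\eta$ and part 2. ∎

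Set $S=\eta+\sqrt{\mathcal D}$. This function is weakly continuous on $\mathcal U$. By part 2 of Lemma 4, it vanishes exactly on the rigid images of $\pi^*$.

**Proposition 5.** *The minimizers of $\mathcal C$ on $\mathcal U$ are exactly the rigid images of $\pi^*$.*

*Proof.* A minimizer $\pi$ exists by compactness, and it is critical by Lemma 1. Write $\pi=\bar\pi+\varepsilon\Lambda_0$. In both quadratic terms of the energy, the cross terms vanish by symmetry. Using (3.8) and $\log I(\pi)-\log I(\bar\pi)\ge1-I(\bar\pi)/I(\pi)$, we find
$$0\ge\mathcal C(\pi)-\mathcal C(\bar\pi)\ge\frac{\varepsilon^2}{I(\pi)}\mathcal Q(\Lambda_0)\ge c\varepsilon^2\eta^2 .$$
Hence $S=0$. ∎

## 4 Descent paths which relax from maps to plans

Proposition 5 alone does not disprove the conjecture, because a flow might stop at another critical point which is a map. We first rule this out for initial plans whose fibres are arcs, and then shrink the arcs to points.

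Let $T$ be a measurable map inducing a plan in $\mathcal U$, and let $R_\vartheta$ denote rotation about its axis. For $0<s\le2\pi$, let $\pi[T,s]\in\mathcal U$ have the same atoms, and let its fibre over $x\in B$ be uniform on $\{R_\vartheta T(x):0\le\vartheta\le s\}$.

**Lemma 6.** *The flow from $\pi[T,s]$ satisfies*
$$\int_0^\infty S^2\,dt\le M(s):=C_\varepsilon\log(4\pi/s),$$
*with $C_\varepsilon$ independent of $T$ and $s$. Consequently $\mathcal C(\pi_t)\to\mathcal C(\pi^*)$.*

*Proof.* Let $y_t(x,\vartheta)$ be the trajectory of $R_\vartheta T(x)$. We follow all $\vartheta\in[0,2\pi]$, although only $[0,s]$ carries mass. The tangent vector $\xi=\partial_\vartheta y_t$ solves $\dot\xi=-H\xi$, where $H=\nabla^2_yV$.

By (3.3), $H$ is within $O(\varepsilon^{1/3})$ of a matrix which annihilates $e_\theta$ and whose other eigenvalues are at least $c$. So its lowest eigenvalue is separated from the others by a fixed gap, and has a unit eigenvector $f=e_\theta+O(\varepsilon^{1/3})$. Moreover
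$$|\dot f|\le C|\dot H|\le C\big(|\dot y|+\sqrt{\mathcal D}\big)=O(\varepsilon^{1/3}).$$

The angle $\psi$ between $\xi$ and $f$ is initially $O(\varepsilon^{1/3})$, and the gap gives
$$\dot\psi\le-c\sin\psi\cos\psi+|\dot f|.$$
Thus $\psi=O(\varepsilon^{1/3})$ for all times. Multiply this inequality by $\psi$ and integrate. Since $\int|\dot y|^2d\nu\le\mathcal D/\varepsilon$ and $\mathcal C$ is bounded on $\mathcal U$, we get
$$\int_0^\infty\!\!\int\psi^2\,d\nu\,dt\le C_\varepsilon.\tag{4.1}$$

As $\xi$ stays close in direction to $e_\theta$, we have $|\xi|/\varrho\le2\,\partial_\vartheta\theta$. The closed curve $y_t(x,\cdot)$ remains in the tube, so it winds once around the axis. Hence $\int_0^{2\pi}|\xi|/\varrho\,d\vartheta\le4\pi$. By Jensen's inequality, the weighted entropy
$$\mathcal H(t)=\int_B\varrho^*(x)^2\,\frac1s\int_0^s\log\frac{|\xi|}\varrho\,d\vartheta\,\mu_B(dx)$$
satisfies $\mathcal H(t)\le C\log(4\pi/s)$. Also $\mathcal H(0)=0$.

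We next bound $\dot{\mathcal H}$ from below. Comparing both sides with the lowest eigenvalue gives
$$\frac{\xi\cdot H\xi}{|\xi|^2}\le e_\theta\cdot He_\theta+C\psi^2=\frac{V_{\theta\theta}}{\varrho^2}+\frac{V_\varrho}\varrho+C\psi^2 .$$
The distance to the moving axis obeys $\dot\varrho=-V_\varrho-(\dot P_1+z\dot e)\cdot e_\varrho$. Therefore
$$\frac d{dt}\log\frac{|\xi|}\varrho\ge\frac{-V_{\theta\theta}+p}{\varrho^2}-C\psi^2,\qquad p=(\dot P_1+z\dot e)\cdot\varrho e_\varrho .$$

Here $p$ is a quadratic polynomial in $y$, with $\bar p=0$ and coefficients $O(\sqrt{\mathcal D})$. The interaction depends on the two angles only through $\theta-\theta'$, so
$$-\int V_{\theta\theta}\,d\nu=\frac{2\varepsilon}I\mathcal Q(\Lambda_1).$$
Using $(\varrho^*/\varrho)^2=1+O(|u-u^*|)$, Lemma 4 and Young's inequality, we obtain
$$\begin{aligned}\dot{\mathcal H}&\ge\frac{2\varepsilon}I\mathcal Q(\Lambda_1)-C\varepsilon\eta\Delta-C(\eta+\Delta)\sqrt{\mathcal D}-C\!\int\psi^2d\nu\\&\ge c\varepsilon\eta^2-C_\varepsilon\mathcal D-C\!\int\psi^2d\nu .\end{aligned}$$
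Integrating in time and using (4.1) proves the bound.

It follows that some limit point of the flow has $S=0$. Since the energy is monotone, it converges to $\mathcal C(\pi^*)$. ∎

To obtain convergence of the whole path, we must also stop the axis from drifting.

**Lemma 7.** *Suppose that a flow in $\mathcal U$ satisfies $\mathcal C(\pi_t)\to\mathcal C(\pi^*)$ and $\int_0^\infty S\sqrt{\mathcal D}\,dt<\infty$. Then $\pi_t$ converges weakly to a rigid image of $\pi^*$.*

*Proof.* In this proof constants may depend on $\varepsilon$. We use fixed coordinates with $\mathbb Ey=0$. The path is precompact, and by Proposition 5 its limit points are rigid images of $\pi^*$. So $S\to0$. A rigid image is determined by its mean and by $e$, so it suffices to show that $e$ converges.

Let $Z(x)$ be the height $z$ of the fibre of $\pi^*$ over $x$, minus its mean. Let $J_1,J_2>0$ be the variances of $y_3$ and $y_1$ under $\pi^*$, and put $\Sigma=\mathbb E[y\otimes y]$. Lemma 4 gives
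$$\|y\cdot e-Z\|_{L^2(\pi_t)}=O(S),\qquad\Sigma=J_1\,e\otimes e+J_2(\mathrm{Id}-e\otimes e)+O(S).$$
Hence the vector
$$\mathbf n=2\,\mathbb E[Zy]-\Sigma e+J_2e$$
equals $(J_1+J_2)e+O(S)$.

The symmetry of $\mathbb E[y\otimes\dot y]$ gives $\dot\Sigma e=2\,\mathbb E[(y\cdot e)\dot y]$. Since $\dot e\perp e$ and $|\dot e|\le C\sqrt{\mathcal D}$,
$$\dot{\mathbf n}=2\,\mathbb E[(Z-y\cdot e)\dot y]-(\Sigma-J_2\mathrm{Id})\dot e=O\big(S\sqrt{\mathcal D}\big).$$
Thus $\mathbf n$ converges, and so does $e$. ∎

We can now prove the main result.

**Theorem 8.** *Let $\mu$ and $\sigma$ be as in Section 3.1. There is a non-empty open set $\mathcal O\subset L^\infty(\mu;\mathbb R^3)$ such that, for a dense set of maps in $\mathcal O$, the flow converges weakly as $t\to\infty$ to a rigid image of $\pi^*$. Over the set $B$, which has positive measure, the fibres of this limit are uniform measures on circles of positive radius.*

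*In particular, Conjecture 15 of Haridas and Murray is false for every $m\ge3$.*

*Proof.* Let $\mathcal O$ be a small ball about the map sending $0$, $1$ and $B$ to $0$, $\ell_0e_3$ and $y_\circ$. Its elements induce plans in $\mathcal U$. Fix $T_0\in\mathcal O$ and a small $s_0>0$, and put $s_k=2^{-k}s_0$.

We construct maps $T_k$, times $t_k\uparrow\infty$ and nested closed sets $\mathcal N_k\subset\mathcal U$. Each $\mathcal N_k$ will be a weak neighborhood of $\pi[T_k,s_k]$ in $\mathcal U$, and every flow starting in $\mathcal N_k$ will satisfy
$$\mathcal C(\pi_{t_k})-\mathcal C(\pi^*)\le\frac{4^{-k}}{M(s_{k+1})},\qquad\int_0^{t_k}S^2\,dt\le2M(s_k).\tag{4.2}$$

Given $T_k$, Lemma 6 provides an arbitrarily large $t_k$ for which the flow from $\pi[T_k,s_k]$ satisfies both inequalities strictly. Continuous dependence then provides $\mathcal N_k$, which we take inside $\mathcal N_{k-1}$ if $k\ge1$.

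To define $T_{k+1}$, keep the atoms fixed, and for $x\in B$ put
$$T_{k+1}(x)=\begin{cases}T_k(x),&\lfloor Nx\rfloor\text{ even},\\R_{s_{k+1}}T_k(x),&\lfloor Nx\rfloor\text{ odd}.\end{cases}$$
This selects alternately the first and the second half of each arc. As $N\to\infty$, the indicator of the odd set converges weakly-$*$ to $1/2$, so $\pi[T_{k+1},s_{k+1}]\to\pi[T_k,s_k]$ weakly. We choose $N$ so large that $\pi[T_{k+1},s_{k+1}]$ is interior to $\mathcal N_k$.

The maps $T_k$ converge uniformly to a measurable map $T$ with $\|T-T_0\|_\infty\le Cs_0$. The plan induced by $T$ is the weak limit of $\pi[T_k,s_k]$, so it belongs to every $\mathcal N_k$. By (4.2), its flow satisfies $\mathcal C(\pi_t)\to\mathcal C(\pi^*)$ and
$$\int_{t_k}^{t_{k+1}}S\sqrt{\mathcal D}\,dt\le\Big(2M(s_{k+1})\cdot\frac{4^{-k}}{M(s_{k+1})}\Big)^{1/2}=\sqrt2\cdot2^{-k}.$$
Lemma 7 now applies. Since $T_0$ and $s_0$ were arbitrary, such maps $T$ are dense in $\mathcal O$. ∎

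## 5 Moments along descent paths

### 5.1 Dimensions at most four

The dimension enters only through the following lemma. Let $\phi_R(y)=|y|^2$ for $|y|\le R$, and $\phi_R(y)=2R|y|-R^2$ otherwise.

**Lemma 9.** *Let $m\le4$ and assume (II). There is $I_*>0$, depending only on $K$, such that every plan with $I\le I_*$ satisfies*
$$\mathbb E[\nabla\phi_R(y)\cdot\dot y]\le-4I+8K\,\mathbb P(|y|>R)\qquad\text{for all }R>0.$$

*Proof.* The field $\frac12\nabla\phi_R$ is the projection onto the ball of radius $R$. So $\frac12(\nabla\phi_R(y)-\nabla\phi_R(y'))\cdot(y-y')$ lies in $[0,r^2]$, and equals $r^2$ when both points are in the ball. Using (2.2), $wr^2=1-w$ and $\mathbb E\,\Xi=\mathbb Eq=1$, we get
$$\mathbb E[\nabla\phi_R\cdot\dot y]\le4KI-4\,\mathbb E[w^2]/I+8K\,\mathbb P(|y|>R).$$

It remains to show that $\mathbb E[w^2]\ge(K+1)I^2$ when $I$ is small. Suppose not. The Paley–Zygmund inequality gives $\mathbb P(r\le L)\ge1/(4K+4)$, where $L^2=2/I$.

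For $\tau\le L$, partition $\mathbb R^4$ into cubes of diameter $\tau$, with masses $p_j$. Each cube is within distance $L$ of at most $C(L/\tau)^4$ others, so
$$\mathbb P(r\le L)\le C(L/\tau)^4\sum_jp_j^2\le C(L/\tau)^4\,\mathbb P(r\le\tau).$$
Consequently
$$(K+1)I^2>\mathbb E[w^2]\ge\int_1^L\frac{4\tau\,\mathbb P(r\le\tau)}{(1+\tau^2)^3}\,d\tau\ge\frac{c\,I^2\log L}{K+1}.$$
This is impossible for small $I$. ∎

We will also use a tightness estimate. At any time when $I\ge\iota$, monotonicity of the energy gives, for all $\tau,r_0>0$,
$$\mathbb P(r>r_0)\le\mathbb P(\Xi<\tau)+\frac{\mathcal C(\pi_0)+\log(1/\iota)}{\tau\log(1+r_0^2)}.$$
Since $\Xi>0$, for every $\epsilon>0$ there is $r_0=r_0(\iota,\epsilon)$, independent of time, such that
$$I\ge\iota\quad\Longrightarrow\quad\mathbb P(|y-y_c|>r_0)\le\epsilon\ \text{ for some }y_c\in\mathbb R^m.\tag{5.1}$$

**Lemma 10.** *If $m\le4$ and (I)–(III) hold, then $\inf_{t\ge0}I(\pi_t)>0$.*

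*Proof.* Suppose that $I\in[I_*/2,I_*]$. Apply (5.1) with $\epsilon=I_*/8K$, and then Lemma 9, centered at $y_c$, with $R=r_0$. This gives $2r_0\sqrt{\mathcal D}\ge I_*$. So $I$ spends only a finite time in this interval.

Since $|\dot I|$ is bounded there, $I$ crosses the interval only finitely often. Either $I\ge I_*/2$ eventually, and we are done, or $I\le I_*$ for all $t\ge t_0$.

In the second case, put $h(t)=\mathbb E\phi_R$ and $h_*=R/(9\sqrt K)$. Dominated convergence gives $h(t_0)=o(R)$ as $R\to\infty$. We fix $R$ so large that $h(t_0)<h_*$ and $1\le h_*\le R^2/2$.

While $h\le h_*$, half of the mass lies in the ball of radius $\sqrt{2h_*}$, so $I\ge1/(36h_*)$. Lemma 9 then gives
$$\dot h\le-\frac1{9h_*}+\frac{8Kh_*}{R^2}=-\frac1{81h_*}<0 .$$
Thus $h\le h_*$ persists, and so does the lower bound on $I$. ∎

**Theorem 11.** *If $m\le4$ and (I)–(III) hold, then $\sup_{t\ge0}\mathbb E_{\pi_t}|y|<\infty$.*

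*Proof.* We may assume that $\mathbb Ey=0$. Let $\iota=\inf_tI$ and $M_0=\mathbb E_{\pi_0}|y|$. We choose $\epsilon$ small in terms of $K$ and $\iota$, and then $R_0$ large.

Let $f$ vanish on $(-\infty,0]$ and have derivative $\min(1,\tau_+)$, so that $\tau_+-\frac12\le f(\tau)\le\tau_+$. Define
$$h(t,R)=\mathbb Ef(|y|-R),\qquad G(t)=\max_{R_0\le R\le4R_0}\Big[h(t,R)-\frac{\epsilon(R-3R_0)^2}{R_0}\Big].$$
Then $G(0)\le M_0$ and $\mathbb E|y|\le3R_0+G+1$.

As $h$ is $C^1$, the right derivative of $G$ is the largest value of $\partial_th$ at a maximizer. It therefore suffices to prove that $\partial_th(t,R)\le0$ whenever $G(t)\le M_0+1$ and $R$ is a maximizer.

*Location of the mass.* From $\mathbb Ey=0$ and (5.1),
$$(1-\epsilon)|y_c|\le r_0+3\epsilon R_0+M_0+2 .$$
Hence $\mathbb P(|y|>R_0/2)\le\epsilon$. So $-\epsilon\le\partial_Rh\le0$ on $[R_0,4R_0]$, which forces the maximizer $R$ to lie in $[2R_0,3R_0]$.

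For $1\le j\le R_0/3$, maximality gives
$$h(t,R+3j)+h(t,R-3j)-2h(t,R)\le18\epsilon j^2/R_0.$$
The corresponding second difference of $f$ is non-negative, and is at least $j$ on $[-j,j]$. Therefore
$$\mathbb P\big(\big||y|-R\big|\le j\big)\le18\epsilon j/R_0.\tag{5.2}$$

*The flux.* Let $g(y)=f'(|y|-R)$, $\Psi(y)=g(y)\,y/|y|$ and $\Theta=(\Psi(y)-\Psi(y'))\cdot(y-y')\ge0$. By (2.2) and symmetry,
$$\partial_th\le-2\,\mathbb E[\Xi w\Theta]+\frac4\iota\,\mathbb E\big[w^2\Theta\,\mathbf 1_{|y'|\le|y|}\big].$$

Fix $y$ with $|y|>R$. If $|y'|\le R_0/2$, then $w\Theta\ge3g(y)/(8|y|)$. These points carry affinity at least $\frac12-K\epsilon\ge\frac14$. Hence
$$\mathbb E'[\Xi w\Theta]\ge\frac{g(y)}{16|y|}.$$

For $|y'|\le|y|$ we have the two bounds
$$\Theta\le2g(y)r,\qquad\Theta\le g(y)\Big(\frac{2r^2}{|y|}+r\,\mathbf 1_{|y'|<R+1}\Big).$$
By the first, points with $r\ge|y|/20$ contribute at most $Cg(y)/(R_0^2|y|)$ to the integral of $w^2\Theta$. The remaining points satisfy $|y'|>R_0/2$, so the term $2r^2/|y|$ contributes at most $2\epsilon g(y)/|y|$.

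For the last term, the conditions $r<|y|/20$ and $|y'|<R+1$ imply
$$|y|\le4R_0,\qquad\big||y'|-R\big|\le\max(1,r)\le R_0/5.$$
Since $w^2r\le\max(1,r)^{-3}$, summing (5.2) over shells bounds this contribution by $Cg(y)\sum_jj^{-2}\epsilon/R_0\le C\epsilon g(y)/|y|$.

Altogether,
$$\partial_th\le\Big(-\frac18+\frac C\iota\big(\epsilon+R_0^{-2}\big)\Big)\,\mathbb E\frac{g(y)}{|y|}\le0 .\qquad∎$$

For $m\le4$, and under (I)–(III), this removes the conjectural hypothesis from the existence theorem for symmetry invariant critical points (Haridas and Murray, 2026, Theorem 11).

### 5.2 Dimensions five and higher

The restriction on $m$ cannot be relaxed, even for radial data and a linear initial map. Below, $\asymp$ denotes comparability up to absolute constants.

**Theorem 12.** *Let $\sigma$ be a sufficiently small constant bandwidth, and let $\mu$ be uniform on $\{x\in\mathbb R^5:1\le|x|\le1+\sigma^5\}$. If $R_0\ge\sigma^{-5}$, the flow from $T_0(x)=R_0x$ satisfies*
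$$|T_t(x)|\asymp\big(R_0^4+t/\sigma^2\big)^{1/4}\qquad\text{for all }t\ge0,\ x\in\operatorname{supp}\mu.$$
*In particular, Conjecture 9 of Haridas and Murray is false for every $m\ge5$, and the flow need not have any weak limit point.*

*Proof.* Write $x=s\omega$ with $|\omega|=1$. By symmetry and uniqueness, $T_t(x)=R_t(s)\omega$. Put $z=R_t(s)^2$, $L=\mathbb Ez$ and $p=\partial_sz/L$. We show that the conditions
$$L\ge\sigma^{-10},\qquad\sigma^3\le p\le3\tag{5.3}$$
persist. They hold strictly at $t=0$, and we assume them in the estimates that follow.

The variable $\chi=|\omega-\omega'|^2$ has density $\frac3{32}\chi(4-\chi)$ on $[0,4]$. Both $\gamma(x,x')$ and $\gamma(x',x)$ are comparable to $\sigma^{-4}e^{-\chi/2\sigma^2}$. Define
$$\hat w=Lw,\qquad g=\frac{1+(\sqrt z-\sqrt{z'})^2}L,\qquad d=\frac{z-z'-1}L .$$
By (5.3), $z/L=1+O(\sigma^5)$ and
$$\hat w\asymp\frac1{\chi+g},\qquad c\sigma^6(s-s')^2\le g\le C\sigma^{10},\qquad d^2\le Cg .$$
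Integrating in $\chi$, and then in $s'$, whose density is at most $2\sigma^{-5}$, gives
$$\begin{gathered}LI\asymp1,\qquad\mathbb E'[\Xi\hat w]\asymp\sigma^{-2},\qquad\mathbb E'\big[\Xi(\hat w|d|+\hat w^2d^2)\big]\le C\sigma^3,\\\mathbb E'[\hat w^2]\le C\,\mathbb E'\log(1/g)\le C\log(1/\sigma).\end{gathered}\tag{5.4}$$
By (2.2) with $\Psi(y)=2y$, it follows that
$$\dot L=4\big(\mathbb E[\Xi w]-\mathbb E[w^2]/I\big)\asymp\frac1{\sigma^2L}.\tag{5.5}$$

Since $2w\,y\cdot(y-y')=1+\hat wd$, equation (2.1) reads $\dot z=4\Phi(s,z)$, where
$$\Phi=-\mathbb E'\Big[\Big(\Xi-\frac{\hat w}{LI}\Big)(1+\hat wd)\Big].$$
We differentiate $\Phi$ with the plan held fixed. We have $L\partial_zd=1$ and $\partial_z\hat w=-\hat w(1+\hat wd)/2z$. Using $\hat w\ge c$ and $\hat wd^2\le C$, we get $|L\partial_z(\hat w+\hat w^2d)|\le C\hat w^2$. Then (5.4) gives
$$-L\Phi_z=\mathbb E'[\Xi\hat w]+O(\log(1/\sigma))\asymp\sigma^{-2}.$$

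Next, $\mathbb E'\gamma(x,x')=1$ and $|\partial_s\Xi|\le C\sigma^{-2}\Xi$. Hence
$$\Phi_s=\frac1{2\sigma^2}\,\mathbb E'\Big[\gamma(x',x)\Big(\frac{s'\chi}2+s-s'\Big)\Big]+O(\sigma)\asymp1 .$$

Finally,
$$L\dot p=4\Phi_s+(4L\Phi_z-\dot L)\,p .$$
For small $\sigma$, the right side is positive at $p=\sigma^3$ and negative at $p=3$. Also $L$ increases, by (5.5). So (5.3) holds for all times, and integrating (5.5) gives $L^2\asymp R_0^4+t/\sigma^2$. ∎

## References

J. Agler and J. E. McCarthy. *Pick Interpolation and Hilbert Function Spaces*. American Mathematical Society, 2002.

D. V. Anosov and A. B. Katok. New examples in smooth ergodic theory. Ergodic diffeomorphisms. *Transactions of the Moscow Mathematical Society*, 23, 1970.

A. Auffinger and D. Fletcher. Equilibrium distributions for t-distributed stochastic neighbour embedding. arXiv:2304.03727, 2023.

D. Balagué, J. A. Carrillo and Y. Yao. Confinement for repulsive-attractive kernels. arXiv:1210.0602, 2012.

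J. Calder, Z. Huang, R. Murray and A. Pickarski. On the continuum limit of t-SNE for data visualization. arXiv:2604.12041, 2026.

N. Haridas and R. Murray. On the abundance of critical points of the t-SNE energy. arXiv:2609.04379, 2026.

S. Jeong and H.-T. Wu. Convergence analysis of t-SNE as a gradient flow for point cloud on a manifold. arXiv:2401.17675, 2024.

Z. Lin and P. Rigollet. Sharp convergence of Wasserstein gradient flows for spectrally nonnegative interaction energies. arXiv:2609.27008, 2026.

L. van der Maaten and G. Hinton. Visualizing data using t-SNE. *Journal of Machine Learning Research*, 9:2579–2605, 2008.

R. Murray and A. Pickarski. On probabilistic embeddings in optimal dimension reduction. arXiv:2408.02433, 2024.

B. Weinkove. Stochastic neighborhood embedding and the gradient flow of relative entropy. arXiv:2409.16963, 2024.
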